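# A Sharp Limit on the Value of an RNA Atlas under a Gaussian Random Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

An atlas of unpaired cells reduces the number of paired cells needed to estimate how RNA and protein covary. We determine the largest possible gain from an RNA atlas in a Gaussian linear model. The model's coefficients are random and favour no direction in gene space, and the covariances of the coefficients and noise are known. In one population with $n$ paired cells, exact knowledge of the RNA covariance raises the recovered fraction of the dependence by at most $1/4+4/n$ over an explicit paired-only estimator. Given $N$ unpaired RNA profiles, that estimator lowers the constant $1/4$ to $n/(\sqrt n+\sqrt{n+N})^2$. The bounds hold for every covariance and number of genes, and both constants are best possible. We also find the full worst-case relation between the two recoveries for large $n$. When the target is a different cell type, a square law applies instead, and a gap of one quarter can persist at any atlas size. Unpaired protein profiles can break the limit when many proteins are measured.

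## Introduction

A recent study showed that unpaired cells make a small paired sample much more informative about the dependence between RNA and protein [1]. With 100 paired cells and an atlas, its estimator recovered 23% of the dependence in blood, against 3.5% without the atlas. Reference regression, which combines ridge coefficients with the atlas's RNA correlations, did nearly as well.

That study leaves open how far such gains can go. Its comparator is the best of four paired-only methods, so a better method on either side could change the result. Its formula for the saving compares two shrinkage rules, and an earlier formula aimed at the saving over paired-only estimation failed its test.

Existing theory covers neighbouring problems. Unpaired observations improve inference on canonical directions when the dimension is small relative to the sample [2], and on explained variance in sparse regression [3]. Optimal shrinkage of covariances [4] and cross-covariances [5] is known when dimension and sample size grow in proportion and the spectrum is bounded. To our knowledge, no earlier result gives the largest gain from unpaired data over all spectra and dimensions.

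Here we find that gain in the random-coefficient model of ridge regression [6]. We construct an estimator that stays within a fixed distance of every method that uses an RNA atlas, and examples in which no estimator comes closer. We then treat maps between cell types and unpaired protein profiles.

## Results

### A perfect atlas sets the benchmark

A cell has RNA $x\sim N(0,\Sigma)$ in $\mathbb R^p$ and protein $y=Wx+e$ in $\mathbb R^q$. The channel $W$ has independent $N(0,\Omega)$ columns, and the noise is $e\sim N(0,\Psi)$. Channel and noise are independent of each other, of $\Sigma$ and of the RNA. The matrices $\Omega\succ0$ and $\Psi\succeq0$ are known. The covariance $\Sigma$ is fixed or follows any distribution with $0<E\operatorname{tr}\Sigma^2<\infty$.

The dependence is the cross-covariance $\theta=\Sigma W^\top$. The recovery of an estimator is

$$R=1-E\|\hat\theta-\theta\|^2\big/E\|\theta\|^2,$$

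with the Frobenius norm. Along an RNA axis of variance $\lambda$, the expected squared dependence is proportional to $\lambda^2$. The model therefore reproduces the concentration on leading axes reported in ref. 1.

Let $R_\infty$ be the best recovery from $n$ paired cells when $\Sigma$ is known. No RNA atlas can give more, and reference regression with the true $\Sigma$ attains it (Proposition S1). Let $R_N$ be the best recovery from $n$ paired cells and $N$ unpaired RNA profiles, for an estimator that may know the distribution of $\Sigma$. Thus $R_0$ describes the best of all paired-only methods.

### An RNA atlas adds at most about a quarter of the dependence

Suppose that all cells come from one population and that $n\ge2$. Put

$$M=n+N,\qquad C=M/n,\qquad \varepsilon=\frac1{(1+\sqrt C)^2}.$$

An explicit estimator that needs no knowledge of $\Sigma$ (Methods) achieves

$$R\ \ge\ R_\infty-\varepsilon-4/M. \tag{1}$$

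Tuning it to a target $r$ gives more at low accuracy. Whenever $R_\infty\ge r$, it achieves

$$R\ \ge\ \varphi_C(r)-\frac4n,\qquad
\varphi_C(r)=\begin{cases}\dfrac{Cr^2}{1+(C-1)r},& r\le\sqrt\varepsilon,\\[2mm] r-\varepsilon,& r\ge\sqrt\varepsilon\end{cases} \tag{2}$$

(Proposition S3). With no unpaired cells, $\varphi_1(r)$ is $r^2$ up to $r=1/2$ and $r-1/4$ beyond. Apart from the term $4/n$, a perfect RNA atlas can therefore raise the best paired-only recovery from 4% to at most 20%, from 16% to at most 40%, and from 50% to at most 75%.

Equation (1) also shows how large an atlas needs to be. With 100 paired cells, 500 unpaired cells come within 9.1 percentage points of a perfect atlas, and 10,000 come within 0.9, however many genes are measured.

The extra cells may themselves be paired. A paired-only study of 800 cells thus comes within 9.6 points of every method that combines 147 paired cells with an RNA atlas.

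### Two examples show that the limit is exact

In the first example, the paired cells determine the channel, but the RNA covariance follows an inverse Wishart distribution that is hard to learn. For $p\ge n\ge3$ and any $\Psi$, it shows that every estimator has a worst-case shortfall from $R_\infty$ of at least $\varepsilon$. The smallest achievable worst-case shortfall therefore lies between $\varepsilon$ and $\varepsilon+4/M$.

In the second example, one leading axis is hidden among many weak ones. As $n$ grows, it attains the curved part of $\varphi_C$. Mixtures of the two examples attain the straight part (Proposition S4).

### The axes' saving can exceed the true saving by any factor

The saving is the ratio of the numbers of paired cells that two methods need to reach a target $r$. Ref. 1 predicts the axes' saving, which compares shrinkage in blocks along the atlas's axes with shrinkage in a single block.

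In the second example, the axes' saving tends to infinity as the weak axes gain total variance. Yet the saving of the best RNA-atlas method over the best paired-only method tends to

$$1+1/\sqrt r, \tag{3}$$

which is 2.4 at a target of 50% and 2.8 at 30% (Proposition S5). The two differ because the paired cells reveal much of the leading axis themselves.

### Cell-type maps obey a square law

Now let the $n\ge2$ paired cells have arbitrary fixed RNA profiles, for example from other cell types that share the channel. Let $\Sigma$ be the covariance of the target type, from which we have $N$ further RNA profiles. An explicit estimator achieves

$$R\ \ge\ (1-\varepsilon')R_\infty^2-\frac1N,\qquad \varepsilon'=\frac{n}{(\sqrt n+\sqrt N)^2}. \tag{4}$$

When $nN>4$, this bound is sharp to within the term $1/N$, at every value of $R_\infty$ (Proposition S6).

The two uses of an atlas thus behave differently. Within one population, $N\gg n$ closes the gap to a perfect atlas. Across cell types, for every $N$ there are examples in which a perfect atlas recovers 50% and $N$ profiles recover at most 25%.

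### Unpaired protein profiles can break the limit

For a fixed $\Sigma$ with largest eigenvalue $\lambda_1$, adding $N'\ge1$ unpaired protein profiles raises $R_\infty$ by at most

$$(q+4+\log N')\,\lambda_1^2\big/\operatorname{tr}\Sigma^2. \tag{5}$$

They add little when the dependence is spread over many more axes than $q+\log N'$. With one leading axis and many proteins, however, they can raise recovery from nearly zero to nearly one (Proposition S7).

## Discussion

In this model, unpaired RNA carries no information about the channel, as expected when cause and mechanism are independent [7]. It helps only to convert the fitted channel into a cross-covariance. For that purpose $\Sigma$ need be known only along the $n$ or fewer directions that the paired cells span, which is why the number of genes does not appear in the bounds.

Several ingredients are classical. Our estimator is a form of linear covariance shrinkage [8], which is the Bayes rule under an inverse Wishart prior [9]. Choosing the weight that makes the risk bound constant follows Hodges and Lehmann [10]. The second example uses the boundary regime of Jung, Sen and Marron [11].

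The main new step concerns the reuse of the paired cells for both the regression and the covariance. Gaussian integration by parts [12], also used in ref. 5, bounds the resulting noise by the error that even a perfect atlas leaves (Proposition S2). This gives finite-sample bounds with no condition on the spectrum.

### Limitations

**Scope.** The results concern Gaussian cells, covariances in fixed units and recovery averaged over the channel. A channel with a bounded preference for some directions obeys a weaker bound (Proposition S8). Arbitrary alignment with the axes is not covered.

**Relation to the experiments.** The main estimator of ref. 1 also uses protein axes, and equation (5) is weak for panels as large as the one used there. Our limits apply to methods that use unpaired RNA alone, such as reference regression. We have not tested our estimator on data.

**Sharpness.** The remainders $4/n$, $4/M$ and $1/N$ are not optimized. The straight part of $\varphi_C$ is shown to be sharp over distributions of $\Sigma$, not for a single spectrum. Equation (4) requires target cells that were not used in the regression.

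### Conclusions

Under a Gaussian random channel, the gain from an RNA atlas has a sharp ceiling that does not depend on the number of genes. Within one population, a gain well above a quarter must come from the second modality's atlas, from a departure from the model, or from a paired-only comparator that can be improved.

## Methods

### Reduction to one protein

Means are taken to be zero. In a Gaussian population with unknown mean, Helmert contrasts achieve this at the cost of one cell per sample.

Choose $T$ with $T\Omega T^\top=I$ and $T\Psi T^\top=\operatorname{diag}(\sigma_j^2)$. Coordinate $j$ of $Ty$ is $w_j^\top x$ plus noise of variance $\sigma_j^2$. The channels $w_j\sim N(0,I_p)$ and the noises are independent.

We estimate each $\Sigma w_j$ separately and transform back. Our estimators, and the best estimators of Proposition S1, are linear in the values of protein $j$, with coefficients independent of all channels and noise. Their errors for different $j$ are therefore uncorrelated. The overall recovery is the average of the single-protein recoveries, weighted by the squared column norms of $T^{-1}$. We drop $j$ from now on.

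### Estimator

Let $X$ be the $n\times p$ matrix of paired RNA profiles $x_i$, and $Y$ the vector of their protein values. Put

$$A=X^\top X,\quad \hat w=(A+\sigma^2I)^{-1}X^\top Y,\quad H=A(A+\sigma^2I)^{-1},\quad Q=I-H.$$

At $\sigma=0$ we take limits, so that $H$ projects onto the span of the $x_i$. Let $H_i$ and $Q_i$ be the same matrices computed without cell $i$, and set

$$\hat t=\frac1n\sum_{i=1}^n|x_i|^2,\qquad \hat Z=\frac1n\sum_{i=1}^nx_i^\top H_ix_i .$$

Let $S$ be the average of $xx^\top$ over all $M$ cells. For a weight $\alpha$, put $a=\alpha/C$ and $\gamma=1-\alpha+a$. The estimator is

$$\hat\theta=(\alpha S+\beta I)\hat w,\qquad \beta=(\gamma\hat Z-a\hat t)/n. \tag{6}$$

The coefficient $\beta$ can be negative, because it corrects for using the paired cells twice. Equation (1) uses $\alpha_*=\sqrt C/(1+\sqrt C)$. Equation (2) uses the smaller of $\alpha_*$ and $Cr/(1+(C-1)r)$.

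### Cell-type maps

Let $S$ now be the average of $xx^\top$ over the $N$ target cells only. The estimator is

$$\hat\theta=(\alpha HS+\beta I)\hat w,\qquad \alpha=\frac{\sqrt N}{\sqrt n+\sqrt N},\qquad \beta=\frac{1-\alpha}{n}\operatorname{tr}HS. \tag{7}$$

## Supplementary Notes

Throughout, $t=\operatorname{tr}\Sigma$, $v=\operatorname{tr}\Sigma^2$ and $Z=\operatorname{tr}\Sigma H$. We use the Gaussian identities $E(xx^\top-\Sigma)^2=\Sigma^2+t\Sigma$ and, for symmetric $F$, $\operatorname{Var}(x^\top Fx)=2\operatorname{tr}[(\Sigma F)^2]$.

### Note 1. The best estimator

**Proposition S1.** *For any matrix $B$ determined by $\Sigma$ and the RNA profiles,*

$$E|B\hat w-\Sigma w|^2=E\operatorname{tr}\Sigma^2Q+E\operatorname{tr}[(\Sigma-B)H(\Sigma-B)^\top]. \tag{8}$$

*The best estimator is $\Sigma\hat w$ when $\Sigma$ is known. Otherwise it is $\hat\Sigma\hat w$, where $\hat\Sigma=E[\Sigma\mid\text{RNA profiles}]$. Hence*

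$$R_\infty=\frac{E\operatorname{tr}\Sigma^2H}{Ev},\qquad R_N=\frac{E\operatorname{tr}\hat\Sigma^2H}{Ev}.$$

*The same holds if further variables, independent of the channel and noise jointly with $\Sigma$ and the RNA, are revealed with the profiles.*

*Proof.* Given $\Sigma$ and the profiles, $\hat w$ and $w-\hat w$ are independent centred Gaussian vectors with covariances $H$ and $Q$. This gives (8).

The conditional law of $(w,Y)$ does not involve $\Sigma$. Given all the data, $w$ and $\Sigma$ are therefore independent, with means $\hat w$ and $\hat\Sigma$. The posterior mean minimizes squared error, and (8) gives its recovery. ∎

### Note 2. The ceiling

In this note $\Sigma$ is fixed, $n\ge2$, and $L=E\operatorname{tr}\Sigma^2Q=v(1-R_\infty)$.

**Proposition S2.** *The following inequalities hold:*

$$E[(\sigma^2+t-Z)Z]\le nL,\qquad E[(\sigma^2+\hat t-Z)Z]\le nL,\qquad E(\hat Z-Z)^2\le3v .$$

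*Proof.* Assume $\sigma>0$. The case $\sigma=0$ follows by dominated convergence.

Let $K=(A+\sigma^2I)^{-1}$, so that $Q=\sigma^2K$ and $Z=\sum_ix_i^\top K\Sigma x_i$. Gaussian integration by parts states that $E\,x^\top f(x)=E\operatorname{tr}(J_f\Sigma)$, where $J_f$ is the Jacobian of $f$. The Jacobian of $x_i\mapsto K\Sigma x_i$ is

$$K\Sigma-(x_i^\top K\Sigma x_i)K-Kx_ix_i^\top\Sigma K .$$

Summing over $i$ gives

$$EZ=nE\operatorname{tr}\Sigma^2K-E[Z\operatorname{tr}\Sigma K]-E\operatorname{tr}\Sigma K\Sigma H .$$

Multiply by $\sigma^2$ and use $\operatorname{tr}\Sigma Q=t-Z$. With $\Delta=E\operatorname{tr}\Sigma Q\Sigma H\ge0$, we obtain

$$E[(\sigma^2+t-Z)Z]=nL-\Delta .$$

This proves the first inequality.

The gradient of $Z$ in $x_i$ is $2Q\Sigma Kx_i$. Integration by parts with $f=Zx_i$ gives

$$E[(\hat t-t)Z]=\frac2n\sum_iE\,x_i^\top\Sigma Q\Sigma Kx_i=\frac{2\Delta}n\le\Delta .$$

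Adding the last two displays proves the second inequality.

For the third, write $Z_i=\operatorname{tr}\Sigma H_i$, $h=E\operatorname{tr}[(\Sigma H_i)^2]$ and $g=E\operatorname{tr}[(\Sigma Q_i)^2]$. Expanding $v=\operatorname{tr}[(\Sigma H_i+\Sigma Q_i)^2]$ shows that $h+g\le v$. Because $x_i$ is independent of $H_i$, we have $E(x_i^\top H_ix_i-Z_i)^2=2h$. The Sherman–Morrison formula gives

$$0\le Z-Z_i=\frac{x_i^\top Q_i\Sigma Q_ix_i}{\sigma^2+x_i^\top Q_ix_i}\le\|Q_i^{1/2}\Sigma Q_i^{1/2}\|,$$

so $E(Z-Z_i)^2\le g$. The $L^2$ norm of $x_i^\top H_ix_i-Z$ is thus at most $\sqrt{2h}+\sqrt g\le\sqrt{3v}$. Averaging over $i$ preserves this bound. ∎

**Proposition S3.** *For $0\le\alpha\le\alpha_*$, the recovery $R$ of estimator (6) satisfies*

$$R_\infty-R\le(1-\alpha)^2R_\infty+\frac{\alpha^2}{C}(1-R_\infty)+\frac{\alpha^2/C+3\gamma^2}{n}. \tag{9}$$

*Inequalities (1), (2) and (9) hold for any number of proteins and any distribution of $\Sigma$.*

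*Proof.* By (8), $v(R_\infty-R)=E\operatorname{tr}[(\Sigma-B)^2H]$ with $B=\alpha S+\beta I$. Let $A_u$ be the sum of $xx^\top$ over the unpaired cells, and let $F=aA/n+\beta I$. Then

$$\Sigma-B=(\gamma\Sigma-F)-\frac an(A_u-N\Sigma).$$

The last term is centred and independent of $X$, so

$$v(R_\infty-R)=E\operatorname{tr}[(\gamma\Sigma-F)^2H]+\frac{(C-1)a^2}{n}\,(vR_\infty+tEZ). \tag{10}$$

Since $HA=A-\sigma^2H$,

$$\operatorname{tr}\Sigma HF=\frac an(\operatorname{tr}\Sigma A-\sigma^2Z)+\beta Z .$$

The matrix $H$ commutes with $A$, vanishes on its kernel and has eigenvalues at most one. The matrices $A$ and $XX^\top$ share their nonzero eigenvalues. Hence

$$\operatorname{tr}F^2H\le\Big\|\frac anXX^\top+\beta I_n\Big\|^2=\frac{a^2}{n^2}\operatorname{tr}A^2+2a\beta\hat t+n\beta^2 .$$

In the expansion of $\operatorname{tr}[(\gamma\Sigma-F)^2H]$, the terms containing $\beta$ now sum to

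$$n\beta^2-2\beta(\gamma Z-a\hat t)=\frac{\gamma^2(\hat Z-Z)^2-(\gamma Z-a\hat t)^2}{n}.$$

Therefore

$$\begin{aligned}\operatorname{tr}[(\gamma\Sigma-F)^2H]\le{}&\gamma^2\operatorname{tr}\Sigma^2H-\frac{2\gamma a}{n}\operatorname{tr}\Sigma A+a^2\Big(\frac{\operatorname{tr}A^2}{n^2}-\frac{\hat t^2}{n}\Big)\\&+\frac{2\gamma a(\sigma^2+\hat t)Z-\gamma^2Z^2}{n}+\frac{\gamma^2(\hat Z-Z)^2}{n}.\end{aligned} \tag{11}$$

We have $E\operatorname{tr}\Sigma A=nv$, $E\operatorname{tr}A^2=n(n+1)v+nt^2$ and $E\hat t^2\ge t^2$. The first line of (11) thus has expectation at most $v[\gamma^2R_\infty-2\gamma a+a^2(1+1/n)]$.

Put $b=2\gamma a+(C-1)a^2$. Then $\gamma^2-b=(1-\alpha)^2-\alpha^2/C$, which is nonnegative because $\alpha\le\alpha_*$. Replacing $\gamma^2Z^2$ by $bZ^2$ and applying Proposition S2 gives

$$E\big[2\gamma a(\sigma^2+\hat t)Z+(C-1)a^2tZ-\gamma^2Z^2\big]\le bnL .$$

Substitute these bounds into (10), and use $E(\hat Z-Z)^2\le3v$ and $R_\infty\le1$:

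$$R_\infty-R\le\gamma^2R_\infty-2\gamma a+a^2+b(1-R_\infty)+\frac{Ca^2+3\gamma^2}{n}.$$

The terms before the fraction equal $(\gamma^2-b)R_\infty+Ca^2$, and $Ca^2=\alpha^2/C$. This proves (9).

Inequality (9) is affine in $(R,R_\infty)$. It therefore survives averaging over proteins, and over $\Sigma$ with weights $v$.

At $\alpha=\alpha_*$ we have $(1-\alpha)^2=\alpha^2/C=\varepsilon\le1/C$ and $\gamma^2=1/C$. This gives (1), and also (2) for $r\ge\sqrt\varepsilon$.

For $r\le\sqrt\varepsilon$, the weight $\alpha=Cr/(1+(C-1)r)$ is at most $\alpha_*$. The lower bound on $R$ in (9) increases with $R_\infty$. At $R_\infty=r$ it equals $\varphi_C(r)$ minus a remainder of at most $4/n$. ∎

### Note 3. The examples

**Proposition S4.**

*(a) For $p\ge n\ge3$, any $N$ and any $\Psi$, every estimator satisfies $\sup_\Sigma(R_\infty-R)\ge\varepsilon$, where the supremum is over fixed covariances.*

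*(b) Fix $r\in(0,1]$ and $\Psi=0$, and let $n\to\infty$ with $M/n\to C$. There are dimensions and distributions of $\Sigma$ for which $R_\infty\to r$ and $R_N\to\varphi_C(r)$.*

*Proof.* (a) Let $\Lambda$ be an $n\times n$ inverse Wishart matrix with identity scale and $n+m+1$ degrees of freedom, where $m>2$. Its moments are [13]

$$E\Lambda=\frac Im,\qquad E\|\Lambda\|^2=\frac{n(m+n)}{(m+1)m(m-2)}\ge\frac{n(m+n)}{m^3}.$$

It follows that $E\|\Lambda-I/m\|^2\ge\frac{n}{m+n}E\|\Lambda\|^2$.

Given $k$ independent vectors $z_i\sim N(0,\Lambda)$, the posterior mean is $\hat\Lambda=(I+\sum_iz_iz_i^\top)/(m+k)$. Its error is orthogonal to every function of the data, and $E[\Lambda-\hat\Lambda\mid\Lambda]=\frac{m}{m+k}(\Lambda-I/m)$. Hence

$$E\|\Lambda-\hat\Lambda\|^2=E\langle\Lambda-\hat\Lambda,\Lambda-I/m\rangle=\frac m{m+k}E\|\Lambda-I/m\|^2 .$$

When $nk>4$, the choice $m=\sqrt{nk}$ gives

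$$E\|\Lambda-\hat\Lambda\|^2\ge\frac{n}{(\sqrt n+\sqrt k)^2}\,E\|\Lambda\|^2. \tag{12}$$

Take $k=M$ and $\Sigma=s\Lambda$, padded with zeros if $p>n$. As $s\to\infty$, $H$ tends to the identity on the first $n$ coordinates, and it equals that identity when $\Psi=0$. By Proposition S1 and dominated convergence, $R_\infty\to1$ and $\lim(R_\infty-R_N)\ge\varepsilon$. An estimator's shortfall under this distribution is a weighted average of its shortfalls at fixed $\Sigma$, which proves (a).

(b) Let

$$\Sigma=uu^\top+(\tau/p)I_p, \tag{13}$$

with $u$ uniform on the unit sphere. Write $x_i=z_iu+\xi_i$, where $z_i\sim N(0,1)$ and $\xi_i\sim N(0,\tau I/p)$. Let $P$ project onto the span of all $M$ cells, and put $s_k=\sum_{i\le k}z_i^2$.

As $p\to\infty$ with $n$, $M$ and $\tau$ fixed, $v\to1$. Also $u^\top x_i\to z_i$ and $x_i^\top x_j\to z_iz_j+\tau\delta_{ij}$ in probability. Consequently

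$$|Hu|^2\to\frac{s_n}{s_n+\tau},\qquad |Pu|^2\to\frac{s_M}{s_M+\tau}.$$

The reflection $2P-I$ fixes every cell, so it preserves the posterior of $u$. It also leaves $u^\top H$ unchanged. Hence $E[uu^\top H\mid\text{cells}]=E[Puu^\top H\mid\text{cells}]$. Proposition S1 and Jensen's inequality give

$$R_\infty\to E\frac{s_n}{s_n+\tau},\qquad \limsup R_N\le E\Big[\frac{s_n}{s_n+\tau}\cdot\frac{s_M}{s_M+\tau}\Big]. \tag{14}$$

For $r\le\sqrt\varepsilon$, take $\tau=n(1-r)/r$, and choose $p$ large enough for each $n$. The two expectations in (14) tend to $r$ and $Cr^2/(1+(C-1)r)=\varphi_C(r)$.

For $r>\sqrt\varepsilon$, mix this example at recovery $\sqrt\varepsilon$ with the example in (a), scaled to have the same $Ev$. Their recoveries $R_\infty$ tend to $\sqrt\varepsilon$ and $1$, so suitable mixing weights give $R_\infty\to r$. Each component has a gap of at least $\varepsilon-o(1)$, and revealing the component can only help an estimator. Thus $\limsup R_N\le r-\varepsilon$.

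In both cases, (2) gives the matching lower limit. ∎

**Proposition S5.** *In example (13), with one protein and no noise, let $p\to\infty$ and then $\tau\to\infty$. At any target $r\in(0,1)$, the saving of the best RNA-atlas method over the best paired-only method tends to $1+r^{-1/2}$. The axes' saving tends to infinity. Here it is computed with the best fixed multipliers for the blocks $u$ and $u^\perp$, with errors averaged over the channel.*

*Proof.* Let $n/\tau\to c$ and put $\rho=c/(1+c)$. By (14), $R_\infty\to\rho$ and $\limsup R_0\le\rho^2$.

Let $\hat u$ be the leading unit eigenvector of $A$. The limits of $XX^\top$ and $Xu$ give $(\hat u^\top u)^2\to s_n/(s_n+\tau)$. By (8), the estimator $\rho\hat u\hat u^\top\hat w$ has recovery $(2\rho E\,\hat u^\top\Sigma\hat u-\rho^2)/v\to\rho^2$. Hence $R_0\to\rho^2$.

Both optimal recoveries are nondecreasing in $n$. They reach $r$ at $c=r/(1-r)$ and $c=\sqrt r/(1-\sqrt r)$, respectively, and the ratio is (3).

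A block with squared dependence $d$ and per-cell noise variance $\nu$ has error $d\nu/(nd+\nu)$ under its best fixed multiplier [1]. As $p\to\infty$, the block $u$ has $d\to1$ and $\nu\to\tau+2$, and the block $u^\perp$ has $d\to0$. A single block has $d\to1$ and $\nu\to(\tau+1)^2+1$. The axes' saving is therefore $[(\tau+1)^2+1]/(\tau+2)>\tau$. ∎

### Note 4. Cell-type maps

**Proposition S6.** *For any fixed $X$, $n\ge2$ and $N\ge1$, estimator (7) satisfies (4). Conversely, let $nN>4$, $r\in[0,1]$ and $\Psi=0$. There is a sequence of designs and distributions of $\Sigma$ with $R_\infty\to r$ and $\limsup R_N\le(1-\varepsilon')r^2$.*

*Proof.* Fix $\Sigma$. Put $\Sigma_H=H^{1/2}\Sigma H^{1/2}$, $S_H=H^{1/2}SH^{1/2}$ and $D=\|\Sigma_H\|^2$. Let $P$ project onto the range of $H$.

For $B=\alpha HS+\beta I$ we have $BH^{1/2}=H^{1/2}F$, where $F=\alpha S_H+\beta P$. By (8),

$$vR=E\big[2\langle\Sigma_H,F\rangle-\|H^{1/2}F\|^2\big]\ge E\big[2\langle\Sigma_H,F\rangle-\|F\|^2\big].$$

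Identify the range of $H$ with a subspace of $\mathbb R^n$ and replace $P$ by $I_n$. This preserves the inner product and cannot decrease $\|F\|$. Thus $vR\ge D-E\|F-\Sigma_H\|^2$, where now

$$F=\alpha S_H+(1-\alpha)(\operatorname{tr}S_H/n)I_n .$$

The matrix $S_H$ is the sample covariance of $N$ vectors drawn from $N(0,\Sigma_H)$, and $\operatorname{tr}\Sigma_H=Z$. Splitting the error into bias and variance gives

$$E\|F-\Sigma_H\|^2=(1-\alpha)^2\Big(D-\frac{Z^2}n\Big)+\alpha^2\frac{D+Z^2}{N}+(1-\alpha^2)\frac{2D}{nN}.$$

The terms in $Z^2$ cancel, because $\alpha^2/N=(1-\alpha)^2/n$. What remains is at most $(\varepsilon'+1/N)D$.

Finally, $D\le v$, and the Cauchy–Schwarz inequality gives

$$vR_\infty=\langle\Sigma,\Sigma^{1/2}H\Sigma^{1/2}\rangle\le\sqrt{vD}.$$

This proves (4). Convexity of the square extends it to several proteins and random $\Sigma$.

For the converse, take $p=n+d$ and $X=[I_n\ \ 0]$. Draw $\Lambda$ as in (12) with $k=N$. Independently, draw $U$ uniformly among $d\times n$ matrices with orthonormal columns. A target cell is

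$$x=\big(\sqrt r\,z,\ \sqrt{1-r}\,Uz+\xi\big),\qquad z\sim N(0,\Lambda),\quad \xi\sim N(0,d^{-3/4}I_d).$$

The nonzero blocks of $\Sigma H$ are $r\Lambda$ and $\sqrt{r(1-r)}\,U\Lambda$. As $d\to\infty$, $Ev\to E\|\Lambda\|^2$, so $R_\infty\to r$.

Reveal the vectors $z_1,\dots,z_N$, which can only help. Then $\Lambda$ and $U$ are independent under the posterior, with means $\hat\Lambda$ and $\hat U$. Proposition S1 gives

$$R_N\,Ev\le r^2E\|\hat\Lambda\|^2+r(1-r)E\|\hat U\hat\Lambda\|^2 .$$

By (12), $E\|\hat\Lambda\|^2\le(1-\varepsilon')E\|\Lambda\|^2$. It remains to show that the second term vanishes.

Let $\zeta_j\in\mathbb R^d$ be the second part of cell $j$, and let $P'$ project onto the span of the $\zeta_j$. The reflection $2P'-I$ preserves the posterior of $U$, so $\hat U=P'\hat U$. Jensen's inequality then gives $E\|\hat U\hat\Lambda\|^2\le E[\|P'U\|^2\|\hat\Lambda\|^2]$.

In probability, $d^{-1/4}\zeta_j^\top\zeta_k\to\delta_{jk}$, while $U^\top\zeta_j$ stays bounded. Hence $\|P'U\|^2\to0$ in probability. This quantity is at most $n$, and the law of $\hat\Lambda$ does not depend on $d$. The expectation therefore tends to zero. ∎

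### Note 5. Protein profiles and other channels

**Proposition S7.**

*(a) For a fixed, known $\Sigma$, adding $N'\ge1$ unpaired protein profiles raises the best recovery by at most (5).*

*(b) For every $n\ge1$ and $\delta>0$, there is an example with $R_\infty<\delta$ in which $\Sigma$, the $n$ paired cells and finitely many protein profiles give recovery above $1-\delta$.*

*Proof.* (a) Changing the sign of one transformed protein and its channel preserves the joint law. The errors of the posterior means for different proteins are therefore uncorrelated, and it suffices to treat one channel $w$.

Reveal the other channels $w_k$ and the $q-1$ numbers $w_k^\top\Sigma w$. Given these and the paired data, $w$ is Gaussian with covariance $Q'\preceq Q$, and $Q-Q'$ has rank at most $q-1$. The optimal error falls by at most $(q-1)\lambda_1^2$. We condition on all this information below.

Every entry of the protein covariance is now known except the variance of the chosen protein. The protein profiles therefore depend on $w$ only through $s$, the residual variance of that protein given the others. A sufficient statistic is $V=s\chi^2_{N'}/N'$.

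Here $s$ is a nonnegative quadratic polynomial in a Gaussian vector. If $Es=0$, the profiles carry no information. Otherwise rescale so that $Es=1$. After diagonalization, $s$ is a convex combination of $1$ and variables $(\eta+\mu)^2/(1+\mu^2)$ with $\eta\sim N(0,1)$.

The variable $(\eta+\mu)^2$ is distributed as $\chi^2_{1+2J}$, with $J$ Poisson of mean $\mu^2/2$. Since $E\log\chi^2_{k+2}-E\log\chi^2_k=2/k$,

$$\frac{d}{d(\mu^2)}E\log(\eta+\mu)^2=E\frac1{1+2J}\ge\frac1{1+\mu^2}.$$

By this and the concavity of the logarithm, both $E\log s$ and $E\log(\chi^2_{N'}/N')$ are at least $E\log\eta^2>-1.28$.

Comparison with the density $\exp(\ell-e^\ell)$ bounds the differential entropy of $\log V$ by $EV-E\log V<3.56$. By Stirling's inequality, the density of $\log\chi^2_{N'}$ is at most $\sqrt{N'/4\pi}$. The mutual information $\mathcal I$ between $w$ and $V$ thus satisfies

$$2\mathcal I\le7.12+\log(N'/4\pi)\le5+\log N' .$$

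Suppose a distribution has a mean that differs by $h$ from that of a Gaussian with covariance $Q'\preceq I$. The variational formula for relative entropy, applied to $w\mapsto h^\top w$, shows that its relative entropy from that Gaussian is at least $|h|^2-h^\top Q'h/2\ge|h|^2/2$.

The shift $h$ in the posterior mean caused by $V$ therefore satisfies $E|h|^2\le2\mathcal I$. The error falls by a further $E|\Sigma h|^2\le(5+\log N')\lambda_1^2$. Adding the two reductions and dividing by $v$ gives (5).

(b) Use (13) with $\tau>n/\delta$, $\Omega=I_q$ and $\Psi=0$. By (14), $R_\infty<\delta$ for large $p$. Knowing $\Sigma$ determines $u$ up to sign. Fix a sign and put $g=Wu$.

As $p\to\infty$, $\theta-ug^\top\to0$ in mean square, and the protein covariance tends to $gg^\top+\tau I$. Letting $N'\to\infty$, its leading eigenvalue and eigenvector give an estimate $\hat g$ of $g$ up to sign.

Choose the sign that makes $\hat g^\top\sum_i(u^\top x_i)y_i$ positive. In the limit, $y_i=z_ig+\sqrt\tau\,\eta_i$ with independent standard Gaussian vectors $\eta_i$. The sign is then wrong with probability $E\,\Phi(-|g|\sqrt{s_n/\tau})$, where $\Phi$ is the normal distribution function. This tends to zero as $q\to\infty$.

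Truncate $\hat g$ at norm $\sqrt{2q}$, so that these limits also hold in mean square after division by $\sqrt q$. The recovery of $u\hat g^\top$ then tends to one. ∎

**Proposition S8.** *In one population, let the channels $w_j$ be independent $N(0,\Pi)$ given $\Sigma$, where $\Pi$ is any function of $\Sigma$ with $I\preceq\Pi\preceq\kappa I$. With recoveries computed in this model, estimator (6) at $\alpha=\alpha_*$ satisfies*

$$1-R\le\kappa\,(1-R_\infty+\varepsilon+4/M).$$

*Proof.* Let $L$ be the best error with known $\Sigma$ when $\Pi=I$. The estimator's error is linear in the channel and noise, so by (1) its mean square is at most $\kappa[L+(\varepsilon+4/M)Ev]$.

Write $w$ as a sum of independent $N(0,I)$ and $N(0,\Pi-I)$ vectors. Revealing the second shows that the best error with known $\Sigma$ is at least $L$. Dividing by $E|\Sigma w|^2\ge Ev$ gives the claim. ∎
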